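\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\one}[1]{\langle #1\rangle}

\title{Probability Thresholds from Belief Revision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goodman and Salow \cite{GS23} identify what you believe, relative to a question, with a region of highest probability that reaches a fixed threshold, and they work out which principles of belief revision follow. We prove a converse. Consider any rule that determines consistent, deductively closed beliefs from the current probabilities of the answers to a finite question, treating answers symmetrically. Such a rule is Goodman and Salow's, apart from its treatment of exact ties with the threshold, if and only if it obeys three qualitative principles: discovering what you already believe costs you no beliefs, and an experiment that cannot reorder the answers it leaves open is neither certain to cost you a belief nor certain to give you a new inductive one. No threshold, continuity, or preference for likelier answers is assumed. We then require the last two principles only of experiments that preserve odds, where Lin and Kelly's rival rule \cite{LK12} also obeys them. Among the resulting rules we classify, up to ties, those meeting an Archimedean condition that follows from any positive probability threshold. We deduce that no non-skeptical rule obeying these weaker principles combines such a threshold with the principle of cut.
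\end{abstract}

\section{Belief Rules}

Goodman and Salow \cite{GS21,GS23,GS25} start from a definition of belief and ask how beliefs so defined change. We start from principles about how beliefs change and ask which definitions obey them. So we take their structures and leave out the threshold:

\begin{definition}
A \emph{structure} $\langle S,\mathcal E,Q,Pr\rangle$ consists of a finite non-empty set $S$ of states, a family $\mathcal E$ of non-empty subsets of $S$ (the bodies of evidence), a partition $Q$ of $S$ into \emph{answers}, and a probability distribution $Pr$ that is positive on every state.
\end{definition}

\noindent Structures are finite throughout, except in Proposition~\ref{countable}.

A \emph{profile} $X$ assigns non-negative weights, not all zero, to finitely many answers. An answer is \emph{open} in $X$ if its weight is positive, and its probability in $X$ is its share of the total weight. Evidence $E$ gives the profile $X_E(q)=Pr(q\cap E)$.

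\begin{definition}
A \emph{rule} $\beta$ assigns to each profile $X$ a non-empty set $\beta(X)$ of open answers, subject to one condition: any bijection between the open answers of $X$ and those of $Y$ that preserves probabilities carries $\beta(X)$ to $\beta(Y)$. The answers in $\beta(X)$ are \emph{live} in $X$, and the other open answers are \emph{dead}.
\end{definition}

\noindent An agent who uses $\beta$ and has evidence $E$ believes the supersets of
\[B(E)=E\cap\textstyle\bigcup\beta(X_E).\]
Her beliefs are thus consistent and closed under entailment, and which answers are live depends only on the current probabilities. Nothing else is built in. A rule may be wildly discontinuous, and it may dismiss likely answers while retaining unlikely ones. In particular, it need not satisfy the following for any $t>0$:
\begin{itemize}
\item[] \textsc{threshold}$(t)$: $Pr(B(E)\mid E)\geq t$, for every body of evidence in every structure.
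\end{itemize}

For an open answer $q$, let $a_X(q)$ be the total probability of the answers more probable than $q$, and $b_X(q)$ that of the answers at least as probable as $q$. The \emph{Goodman--Salow rule} with threshold $t\in(0,1]$ makes $q$ live just in case $a_X(q)<t$. It is the discrete version of the statistician's highest posterior density region; see \cite{CR19} for a related proposal. The \emph{Lin--Kelly rule} \cite{LK12}, in the form considered in \cite{GS23}, makes $q$ live just in case $X(q)\geq t\cdot\max X$. The \emph{skeptical rule} makes every open answer live.

\section{Principles and Results}

We take four principles from \cite{GS23}. In stating them, $E$ and $E\cap p$ range over $\mathcal E$, and $\Pi\subseteq\mathcal E$ is a partition of $E$, which we think of as the possible outcomes of an experiment.\footnote{In the terminology of \cite{KLM90}, $\Box-$ is cautious monotony and $\Box+$ is cut.}
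\begin{itemize}
\item[$\Box-$] Discovering something you already believed costs you no beliefs.\\
\hspace*{1.5em}If $B(E)\subseteq p$, then $B(E\cap p)\subseteq B(E)$.
\item[$\Box+$] Discovering something you already believed gives you no new beliefs.\\
\hspace*{1.5em}If $B(E)\subseteq p$, then $B(E)\subseteq B(E\cap p)$.
\item[$\Pi-$] No experiment is certain to cost you a belief.\\
\hspace*{1.5em}$B(p)\subseteq B(E)$ for some $p\in\Pi$.
\item[$\Pi R$] No experiment is certain to reverse one of your beliefs.\\
\hspace*{1.5em}$B(p)\cap B(E)\neq\emptyset$ for some $p\in\Pi$.
\end{itemize}
We need one principle that is not on their list. An experiment can of course be certain to give you new beliefs, since you will come to believe its outcome. Call a new belief \emph{inductive} if it does not follow from the outcome together with your old beliefs.
\begin{itemize}
\item[$\Pi I$] No experiment is certain to give you a new inductive belief.\\
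\hspace*{1.5em}$B(E)\cap p\subseteq B(p)$ for some $p\in\Pi$.
\end{itemize}
This is the mirror image of $\Pi-$, and it is a weakening of the inclusion postulate of AGM \cite{AGM85}, which asks the same of every discovery:
\begin{itemize}
\item[] \textsc{inclusion}: $B(E)\cap p\subseteq B(E\cap p)$.
\end{itemize}

How much the partition principles demand depends on which experiments they cover. Here are two conditions on structures. Each concerns all $E\in\mathcal E$ and all answers $q,q'$ compatible with $E$.
\begin{itemize}
\item[] \textsc{orthogonality}: $Pr(q\mid E)/Pr(q'\mid E)=Pr(q)/Pr(q')$.
\item[] \textsc{concordance}: $Pr(q\mid E)>Pr(q'\mid E)$ if and only if $Pr(q)>Pr(q')$.
\end{itemize}
The first is the condition under which \cite{GS23} establishes $\Pi-$. The second is its purely comparative weakening: evidence may eliminate answers and change the odds between the survivors, but may not change their order.\footnote{This is a probabilistic form of the idea, discussed in \cite[\S4]{GS21}, that the normality ordering of states does not depend on one's evidence.} The following case illustrates the difference.

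\begin{quote}
\textbf{Shortlist}\\
The thief is either the butler (probability $\frac23$) or one of five guests ($\frac1{15}$ each). The detective will name a guest and truthfully tell you that the thief is that guest or the butler. If the butler did it, she picks the guest at random.
\end{quote}
Whatever she says, the butler stays at $\frac23$ and the named guest rises to $\frac13$. Relative to the question \emph{who is the thief}, the structure is concordant but not orthogonal. On the Lin--Kelly rule with $t=\frac15$, you believe that the butler did it while being certain that you are about to stop believing this. On the Goodman--Salow rule you either believe it throughout or never believe it.

Our main result is that this kind of good behavior identifies the rule. To state it exactly, we must allow for different ways of treating an exact tie with the threshold.

\begin{definition}\label{hp}
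A \emph{highest-probability rule} is given by a number $t\in[0,1]$ and a possibly empty initial segment $T$ of $(t,1]$, where $T=(0,1]$ if $t=0$. It makes an open answer $q$ live in $X$ just in case
\[a_X(q)<t,\qquad\text{or}\qquad a_X(q)=t\ \text{ and }\ b_X(q)\in T.\]
\end{definition}

\noindent The Goodman--Salow rules are those with $T=\emptyset$, and $T$ matters only when $a_X(q)$ is exactly $t$. At the extremes, $t=1$ gives the skeptical rule and $t=0$ leaves only the most probable answers live.

\begin{theorem}\label{main}
A rule validates $\Box-$ on all structures, and $\Pi-$ and $\Pi I$ on all concordant structures, if and only if it is a highest-probability rule.
\end{theorem}

Goodman and Salow motivate their definition synchronically. Beliefs should be sufficiently probable, they should respect the probability ordering of the answers, and they should be as strong as these two constraints allow. Theorem~\ref{main} recovers all three ideas, up to ties, from principles about belief change in which no number appears. It also shows that the threshold must be the same for all questions and all bodies of evidence.

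Here is the idea of the proof. Lay the answers out along $[0,1)$ in decreasing order of probability, so that $q$ and the answers tied with it occupy $[a_X(q),b_X(q))$. Suppose that the same interval occurs in two otherwise unrelated profiles $X$ and $Y$. We construct a single agent who can perform either of two concordant experiments. Every outcome of the first leaves her with a copy of $X$, and every outcome of the second leaves her with a copy of $Y$. If the interval were live in $X$ and dead in $Y$, then $\Pi-$ would require her to treat it as live now, and $\Pi I$ would require her to treat it as dead. So the status of an answer depends only on its interval. Finally, $\Box-$ shows that any interval starting to the right of the start of a dead interval is dead. The threshold is the point where the dead intervals begin.

Some central examples in \cite{GS23}, such as flipping a coin until it lands heads, involve countably many answers. The result extends to them, once rules are defined on all summable countable profiles and $\Pi$ may be countable:

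\begin{proposition}\label{countable}
Theorem~\ref{main} also holds for countable structures.
\end{proposition}

\noindent In the finite setting, none of the principles can be dropped, and neither can the restriction to concordant structures:

\begin{proposition}\label{sharp}
For any two of the three requirements in Theorem~\ref{main}, some rule meets those two and is not a highest-probability rule. Only the skeptical rule validates $\Box-$, $\Pi-$ and $\Pi I$ on all structures.
\end{proposition}

\section{Orthogonality}

A defender of the Lin--Kelly rule will reject $\Pi-$ in \textbf{Shortlist}. So it is worth asking what follows from principles that both rules obey.

\begin{definition}
A rule is \emph{reflective} if it validates $\Box-$ on all structures, and $\Pi-$ and $\Pi I$ on all orthogonal structures.
\end{definition}

\noindent The Goodman--Salow rules are reflective by Theorem~\ref{main}, and the Lin--Kelly rules by Proposition~\ref{odds} below. For $t>0$ they disagree about an Archimedean condition:
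\begin{itemize}
\item[] \textsc{numbers}: Enough unlikely answers can survive any single rival.\\
\hspace*{1.5em}For each $x>0$ there is an $m\geq1$ such that, in the profile with one answer of weight $x$ and $m$ further answers of weight $1$, the latter are live.
\end{itemize}
The reflective rules satisfying \textsc{numbers} turn out to work like elections. Each open answer casts a weighted vote on whether to dismiss $q$, and its vote depends only on its odds against $q$.

\begin{definition}
A \emph{score} is a function $\phi:(0,\infty)\to\mathbb R$ such that $\phi(1)=-1$, $\phi$ is non-increasing on $(0,1]$, and $\phi(x)/x^\alpha$ is non-decreasing on $(0,\infty)$ for some $\alpha\geq0$. For $q$ open in $X$, put
\[F_X(q)=\sum_{q'\text{ open in }X}\phi\bigl(X(q')/X(q)\bigr).\]
A rule \emph{follows} $\phi$ if $q$ is live whenever $F_X(q)<0$ and dead whenever $F_X(q)>0$.
\end{definition}

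\begin{theorem}\label{scores}
Every reflective rule satisfying \textsc{numbers} follows a score, which is unique unless the rule is skeptical. Conversely, for every score, making $q$ live just in case $F_X(q)<0$ defines a reflective rule satisfying \textsc{numbers}.
\end{theorem}

Here are three examples, all with $\alpha=1$. The Goodman--Salow rule has $\phi(x)=-x$ for $x\leq1$ and $\phi(x)=\frac{1-t}{t}x$ for $x>1$. If the jump is moved from $1$ to some $K>1$, an answer is dismissed when it is at least $t$-probable that the true answer is more than $K$ times as probable as it. This addresses the worry, raised in \cite[n.~10]{GS21}, that an answer should not be dismissed for being only slightly less probable than its rivals. And $\phi(x)=x(\frac{\ln x}{c}-1)$, with $c\geq1$, keeps an answer live just in case its surprisal is less than the entropy of the profile plus $c$.

Anyone who wants beliefs to be probable, or who merely accepts $\Pi R$, is committed to \textsc{numbers} if their rule is reflective. This gives a second way of singling out the Goodman--Salow rule, as the boldest option:

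\begin{proposition}\label{boldest}
A reflective rule satisfies \textsc{numbers} if it validates $\Pi R$ on all structures, or if it satisfies \textsc{threshold}$(t)$ for some $t>0$. In the second case, everything it has you believe is also believed on the Goodman--Salow rule with threshold $t$.
\end{proposition}

\section{Comparisons}

\subsection{Odds Rules}

Theorem~\ref{main} strengthens reflectiveness by applying the partition principles to more experiments. We could instead strengthen $\Pi I$ to \textsc{inclusion}. This leads to the Lin--Kelly rule, again up to the treatment of a boundary case. The observation is elementary, and is in the spirit of Lin and Kelly's own connection between odds and preferential revision \cite{LK12}.

\begin{proposition}\label{odds}
A rule is reflective and validates \textsc{inclusion} on orthogonal structures if and only if there is a possibly empty final segment $H$ of $(1,\infty)$ such that an open answer $q$ is dead in $X$ just in case $\max X/X(q)\in H$.
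\end{proposition}

Goodman and Salow's comparison of the two theories ends in a trade-off. The Lin--Kelly rule validates $\Box+$, but violates \textsc{threshold} and $\Pi R$. Their own rule satisfies \textsc{threshold} and (for $t>\frac12$) validates $\Pi R$, but violates $\Box+$. One might hope for a third theory with the advantages of both. No theory that keeps their common ground can have them:

\begin{theorem}\label{tradeoff}
Let $\beta$ be a non-skeptical reflective rule that validates $\Box+$ on orthogonal structures. Then $\beta$ violates \textsc{threshold}$(t)$ for every $t>0$, and it violates $\Pi R$ in some structure.
\end{theorem}

The added principle $\Pi I$ is essential here. Without it, there is a rule that has \textsc{threshold} together with every revision principle that \cite{GS23} establishes for the Lin--Kelly rule:

\begin{proposition}\label{both}
For each $t<1$ there is a non-skeptical rule that satisfies \textsc{threshold}$(t)$, validates $\Box+$, $\Box-$ and $\Pi R$ on all structures, and validates $\Pi-$ and $\Diamond R$ on orthogonal structures.\footnote{$\Diamond R$ says that $B(E)\cap B(E\cap p)\neq\emptyset$ whenever $B(E)\cap p\neq\emptyset$.}
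\end{proposition}

\noindent The rule agrees with Lin and Kelly's when the answers to be dismissed are jointly much less probable than the best answer, and otherwise suspends judgment. Its cost appears in a simple case.
\begin{quote}
\textbf{Many Tables}\\
A heavily biased coin will be flipped once, at one of many tables chosen at random. The question is where it will be flipped and how it will land.
\end{quote}
With enough tables, this rule gives you no belief about how the coin will land. Yet you will believe that it will land on its favored side as soon as you learn the table, whichever table it is. This is what $\Pi I$ forbids. The same happens if you believe the strongest proposition that is stable in Leitgeb's sense \cite{Le14}.

\subsection{Earlier Characterizations}

The closest work is of two kinds. The first fixes a theory and describes its dynamics. This includes \cite{GS23,GS25}, and Mierzewski's representation theorem \cite{Mi25} for the revision operators generated by Leitgeb's rule. The `if' direction of Theorem~\ref{main} is of this kind, and its treatment of $\Box-$ and $\Pi-$ adapts the proofs of Propositions 1 and 4 of \cite{GS23}. The second kind quantifies over rules in order to prove an impossibility. Lin and Kelly \cite{LK12} show that no sensible rule lets AGM revision track conditioning, and Dietrich and List \cite{DL18} obtain an impossibility theorem for rules that treat propositions one at a time. Theorems~\ref{main} and~\ref{scores} also quantify over rules, but they use principles much weaker than AGM and identify the rules that remain.

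The step from agreement across disjoint unions to an additive score, in the proof of Theorem~\ref{scores}, is an idea from voting theory \cite{Yo75,My95}. Related implicit representations occur in the theories of betweenness preferences \cite{De86} and of quasideviation means \cite{Pa82}. Quantiles have also been axiomatized \cite{Ch09}, for outcomes whose order is given independently of the distribution. Here the only available order is the one that the probabilities themselves induce.

\section{Further work}

Three questions remain open. First, Theorem~\ref{scores} does not say which ways of resolving the case $F_X(q)=0$ are admissible. Nor does it cover reflective rules that violate \textsc{numbers}; of these, we have classified only the ones that validate \textsc{inclusion}.

Second, the proof of Theorem~\ref{main} uses questions with arbitrarily many answers. It would be good to know how far a rule can depart from a highest-probability rule if the principles are imposed only on questions with at most $n$ answers.

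Third, \cite{GS21} extends the account to continuous quantities by ordering answers by density. We do not know whether the same three principles characterize highest density regions in that setting.

\appendix
\section{Proofs}
\setcounter{theorem}{0}

We first restate the principles in terms of profiles. A \emph{decomposition} of $X$ is a pointwise sum $X=\sum_iX_i$ of profiles. It is \emph{concordant} if each $X_i$ orders its open answers as $X$ does, and \emph{orthogonal} if each $X_i$ is proportional to $X$ on its open answers. A partition $\Pi$ of $E$ in a concordant (orthogonal) structure gives a concordant (orthogonal) decomposition $X_E=\sum_{p\in\Pi}X_p$. Every such decomposition arises in this way, up to scale. Take as states the pairs $(q,i)$ with $X_i(q)>0$, with probabilities proportional to $X_i(q)$; let $Q$ and $\Pi$ group states by their first and second coordinates; and let $\mathcal E=\{S\}\cup\Pi$. So the principles say:
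\begin{itemize}
\item[$\Box-$] If the weights of some dead answers are lowered, possibly to zero, no dead answer becomes live.
\item[$\Box+$] Under the same operation, no live answer becomes dead.
\item[$\Pi-$] For some $i$, every answer live in $X_i$ is live in $X$.
\item[$\Pi I$] For some $i$, every answer dead in $X_i$ is dead in $X$.
\item[$\Pi R$] For some $i$, some answer is live in both $X_i$ and $X$.
\end{itemize}
A \emph{level} of a profile is a maximal set of open answers of equal weight. By the definition of a rule, all answers in a level have the same status. The \emph{interval} of $q$, and of its level, is $[a_X(q),b_X(q))$. The intervals of the levels partition $[0,1)$.

\begin{theorem}
A rule validates $\Box-$ on all structures, and $\Pi-$ and $\Pi I$ on all concordant structures, if and only if it is a highest-probability rule.
\end{theorem}

\begin{proof}
Suppose that $\beta$ validates the three principles.

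\medskip\noindent\emph{Step 1: a common refinement.}
Let $\mathcal J$ be a partition of $[0,1)$ into half-open intervals $J_1,\dots,J_m$, listed from left to right, and let $N\geq1$. Choose integers $n_1,\dots,n_m\geq N$ with $|J_1|/n_1>\dots>|J_m|/n_m$. Let $Z$ have $n_j$ answers of weight $|J_j|/n_j$ for each $j$. Its levels then have the intervals $J_1,\dots,J_m$. In particular, every non-empty $[a,b)\subseteq[0,1)$ is the interval of a level in some profile.

Let $X$ have total weight $1$ and at most $N$ open answers, and suppose that $\mathcal J$ refines its partition into intervals. Choose a random injection $f$ from the open answers of $X$ to those of $Z$, as follows. For each level of $X$, with interval $J$, pick some $J_j\subseteq J$ with probability $|J_j|/|J|$, and map the level into the $j$th level of $Z$ by a uniformly random injection. Let $X^f$ give $f(q)$ the weight $X(q)$, and give all other answers weight zero.

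If the level with interval $J$ has $k$ members and $J_j\subseteq J$, then an answer in the $j$th level of $Z$ receives expected weight
\[\frac{|J_j|}{|J|}\cdot\frac{k}{n_j}\cdot\frac{|J|}{k}=\frac{|J_j|}{n_j}.\]
Hence $Z=\sum_f\mathrm{Prob}(f)\,X^f$. Each $f$ maps levels into levels, and distinct levels into distinct levels in the same order. So this is a finite concordant decomposition. In the summand for $f$, the answer $f(q)$ has the status that $q$ has in $X$. Applying $\Pi-$ if the level is live, and $\Pi I$ if it is dead, we obtain:
\begin{quote}
$(\ast)$ Each level of $X$, with interval $J$, has the same status as some level of $Z$ whose interval is contained in $J$.
\end{quote}

\noindent\emph{Step 2: status depends only on the interval.}
Suppose that $J$ is the interval of a level in each of $X$ and $Y$, both scaled to total weight $1$. Let $\mathcal J$ be the coarsest common refinement of their partitions, so that $J\in\mathcal J$. Take $N$ large enough for both. By $(\ast)$, both levels have the status of the level of $Z$ with interval $J$. So we may call intervals themselves live or dead. Applying $(\ast)$ to a partition that subdivides $J$ now gives:
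\begin{quote}
$(\ast\ast)$ If $J$ is divided into finitely many intervals, one of them has the status of $J$.
\end{quote}

\noindent\emph{Step 3: if $[a,b)$ is dead and $a'>a$, then every interval $[a',b')$ is dead.}
Put $e=b-a$ and $e'=b'-a'$. By $(\ast\ast)$, it suffices to treat the case $e'<e$. Choose $\delta\in(0,e)$ so small that $(1-\delta)a'\geq a$ and $(1-\delta)e'\leq e-\delta$. Put
\[A=(1-\delta)a'-a,\qquad M=(1-\delta)e',\qquad C=(1-\delta)(1-b').\]
Then $A+M+C=(e-\delta)+(1-b)$, and so $A+C\geq1-b$. We can therefore write $A=A_0+A_1$ and $C=C_0+C_1$, with non-negative terms, so that
\[A_0+C_0=1-b,\qquad A_1+M+C_1=e-\delta.\]

Fix disjoint open intervals $I_A,I_M,I_C\subseteq(e-\delta,e)$, with $I_A$ highest and $I_C$ lowest. Given a mass $\mu>0$ and one of these intervals $I$, the real numbers $k$ with $n\mu/k\in I$ form an interval whose length is proportional to $n$. So for all large $n$, the mass $\mu$ can be divided into equal weights lying in $\frac1nI$. Take $n$ large enough to divide $A_0$ and $A_1$ using $I_A$, $M$ using $I_M$, and $C_0$ and $C_1$ using $I_C$, ignoring masses that are zero. If $a>0$, require also that $e/n<a$.

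Let $X'$ have an answer for each of the resulting weights, and one more of weight $a$. Its total weight is $1-\delta$. The answers obtained from $M$ form a level, with interval
\[\Bigl[\tfrac{a+A}{1-\delta},\tfrac{a+A+M}{1-\delta}\Bigr)=[a',b').\]
Mark the answers obtained from $A_1$, $M$ and $C_1$. They weigh $e-\delta$ in total and more than $(e-\delta)/n$ each, so there are fewer than $n$ of them. Add marked answers of weight zero until there are exactly $n$, and form $X$ by raising each marked answer to weight $e/n$. Then $X$ has total weight $1$. The answers obtained from $A_0$ and $C_0$ weigh less than $e/n$ each, so the marked answers form a level of $X$ with interval $[a,b)$. They are therefore dead in $X$. By $\Box-$, none of them is live in $X'$. So $[a',b')$ is dead.

\medskip\noindent\emph{Step 4: the threshold.}
Let $t$ be the infimum of the left endpoints of dead intervals, or $1$ if there are none. Intervals starting below $t$ are live. By Step 3, those starting above $t$ are dead. Let $T=\{b\in(t,1]:[t,b)\text{ is live}\}$. If $b'\in T$ and $t<b<b'$, then $[b,b')$ is dead, so $[t,b)$ is live by $(\ast\ast)$. Thus $T$ is an initial segment. If $t=0$, only the top level of a profile can be live, so it always is, and $T=(0,1]$. So $\beta$ is a highest-probability rule.

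\medskip\noindent\emph{The converse.}
Let $\beta$ be given by $t$ and $T$. The top level is always live. If $q$ is dead then $a_X(q)\geq t$, so every less probable open answer is dead. Hence live answers outweigh dead ones, and have total probability at least $t$. Strictly lowering some dead weights preserves the first fact and raises the total above $t$. This gives $\Box-$.

Write a concordant decomposition as $P=\sum_ic_iP_i$, where $P$ and the $P_i$ have total weight $1$ and the $c_i$ are positive.

For $\Pi-$, suppose that for each $i$ some $q_i$ is live in $P_i$ and dead in $P$. Let $q$ be one of the $q_i$ that is most probable in $P$. Let $U$ and $V$ be the sets of answers that are, in $P$, more probable than $q$ and at least as probable as $q$. If $P(q_i)=P(q)$, concordance makes $[P_i(U),P_i(V))$ the interval of $q_i$ in $P_i$. Otherwise it gives $P_i(U)\leq P_i(V)\leq a_{P_i}(q_i)\leq t$. So $P_i(U)\leq t$ for all $i$. Since $q$ is dead in $P$, we must have $P(U)=t$, and so $P_i(U)=t$ for all $i$. Then every $P_i(V)$ lies in the interval $\{t\}\cup T$. Their average $P(V)$ exceeds $t$, so it lies in $T$. This makes $q$ live in $P$, a contradiction.

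For $\Pi I$, suppose that for each $i$ some $q_i$ is dead in $P_i$ and live in $P$. Let $q$ be one of the $q_i$ that is least probable in $P$, and define $U$ and $V$ as before. If $P(q_i)=P(q)$, then $[P_i(U),P_i(V))$ is again the interval of $q_i$ in $P_i$. Otherwise $P_i(U)\geq b_{P_i}(q_i)>t$. So $P_i(U)\geq t$ for all $i$. Since $q$ is live in $P$, equality holds for all $i$, and only the first case occurs. Then every $P_i(V)$ lies in the interval $(t,1]\setminus T$, and so does $P(V)$. This makes $q$ dead in $P$, a contradiction.
\end{proof}

\begin{proposition}
Theorem~\ref{main} also holds for countable structures.
\end{proposition}

\begin{proof}
The proof of the converse goes through once we check that $q$ can be chosen. Any non-empty set of open answers has a most probable member. In the argument for $\Pi I$, the existence of dead answers gives $t<1$, so only finitely many answers are live in $P$, and a least probable $q_i$ exists.

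Now suppose that $\beta$ validates the principles. By Theorem~\ref{main}, it is a highest-probability rule on profiles with finitely many open answers. Let $X$ have infinitely many, and let $q$ have weight $w>0$. Write $X=Y+x_0$, where $Y$ is the restriction of $X$ to the finitely many answers of weight at least $w$.

Suppose that $x_k$ has the same open answers, ordering and total weight as $x_0$, and that $\max x_k<w$. This holds for $k=0$. For small $\tau>0$, put
\[y_k=\kappa\max(x_k-\tau,0),\qquad x_{k+1}=2x_k-y_k,\]
where $\kappa$ is chosen to give $y_k$ the same total weight as $x_k$. As $\tau\to0$ we have $\kappa\to1$. So we can choose $\tau$ so that $\kappa<2$ and both $y_k$ and $x_{k+1}$ have maximum less than $w$. Then $y_k$ has finitely many open answers, ordered as in $x_0$. The map $v\mapsto2v-\kappa\max(v-\tau,0)$ is strictly increasing and fixes $0$, so $x_{k+1}$ again satisfies our supposition.

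Since $x_k=\frac12(y_k+x_{k+1})$ and the $x_k$ are bounded,
\[X=\sum_{k\geq0}2^{-k-1}(Y+y_k).\]
This decomposition is concordant. Each summand has finitely many open answers and gives $q$ the same interval as $X$ does. So $q$ has the status prescribed by Definition~\ref{hp} in every summand, and by $\Pi-$ or $\Pi I$ it has that status in $X$.
\end{proof}

\begin{proposition}
For any two of the three requirements in Theorem~\ref{main}, some rule meets those two and is not a highest-probability rule. Only the skeptical rule validates $\Box-$, $\Pi-$ and $\Pi I$ on all structures.
\end{proposition}

\begin{proof}
Fix $t\in(0,1)$. Each of the following rules is non-skeptical but has live answers with $a_X(q)$ arbitrarily close to $1$, so none is a highest-probability rule.

\emph{Without $\Box-$.} Let $q$ be live just in case the \emph{less} probable answers have total probability below $t$. The proofs of $\Pi-$ and $\Pi I$ above apply with the order reversed.

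\emph{Without $\Pi-$.} Let $q$ be dead just in case $a_X(q)\geq t$ and at least two answers are more probable than $q$. If any answer is dead, the live answers number at least two, outweigh the dead ones, and have probability at least $t$. This gives $\Box-$. In the argument for $\Pi I$, the answer $q$ has $a_P(q)\geq t$ as before. It is outweighed by two answers in its own summand, and hence in $P$. So it is dead in $P$, as required.

\emph{Without $\Pi I$.} Let only the top level be live if its probability is at least $t$, and let all open answers be live otherwise. Then $\Box-$ is immediate. If the top level has probability at least $t$, it has probability at least $t$ in some summand, where its open members again form the top level. This gives $\Pi-$.

For the second claim, the skeptical rule clearly validates all three principles. By Theorem~\ref{main}, it remains to show that highest-probability rules with $t<1$ violate $\Pi-$. Choose $c\in(t,1)$ and integers $n,m$ with $(1-c)/m<c/n<1-c$. Let $X$ have $n$ answers of weight $c/n$, and answers $d_1,\dots,d_m$ of weight $(1-c)/m$. The $d_j$ are dead. Let $X_j$ contain all the weight of $d_j$, and a fraction $1/m$ of the weight of each of the first $n$ answers. Then $X=\sum_jX_j$, and $d_j$ is the most probable answer in $X_j$, so it is live there.
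\end{proof}

In the remaining proofs we often treat a profile as the multiset of its positive weights, and call a weight live or dead. We write $\one{x}$ for a single answer of weight $x$, $X\uplus Y$ for disjoint union, $n\cdot X$ for the disjoint union of $n$ copies of $X$, and $rX$ for $X$ with all weights multiplied by $r$.

\begin{theorem}
Every reflective rule satisfying \textsc{numbers} follows a score, which is unique unless the rule is skeptical. Conversely, for every score, making $q$ live just in case $F_X(q)<0$ defines a reflective rule satisfying \textsc{numbers}.
\end{theorem}

\begin{proof}
The skeptical rule follows the constant score $-1$. So let $\beta$ be a non-skeptical reflective rule satisfying \textsc{numbers}.

\medskip\noindent\emph{Step 1: counting how many answers a multiset can kill.}
Disjoint unions are orthogonal decompositions. So by $\Pi-$ and $\Pi I$, if the weight $1$ occurs with the same status in $X$ and $Y$, it has that status in $X\uplus Y$. In particular, its status is the same in $X$ and $n\cdot X$, and if it is live it stays live when copies of $\one1$ are added. For a possibly empty multiset $X$, define
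\[\rho(X)=\sup\{m/n:\ m,n\geq1\text{ and $1$ is dead in }n\cdot X\uplus m\cdot\one1\},\]
where $\sup\emptyset=0$. By the facts just noted, the status of $1$ in $n\cdot X\uplus m\cdot\one1$ depends only on $m/n$. It is dead if $m/n<\rho(X)$, and live if $m/n>\rho(X)$. Call $X$ \emph{heavy} if $\rho(X)>0$. Then:
\begin{itemize}
\item[(R1)] $\rho(X\uplus Y)\leq\rho(X)+\rho(Y)$, with equality if $X$ and $Y$ are heavy.
\item[(R2)] $\rho(X\uplus\one1)=\max(\rho(X)-1,0)$.
\item[(R3)] $\rho(X\uplus\one x)\geq\rho(X\uplus\one1)$ for $x\leq1$.
\item[(R4)] $\rho(rX)\geq\rho(X)$ for $r\geq1$.
\end{itemize}
For (R1), take fractions with a common denominator just above $\rho(X)$ and $\rho(Y)$, and form the union of the corresponding profiles. For equality, do the same with positive fractions just below them. (R2) follows from the definition. For (R3), if $1$ is dead in $n\cdot(X\uplus\one1)\uplus m\cdot\one1$, lower $n$ copies of $1$ to $x$ and use $\Box-$. For (R4), if $1$ is dead in $n\cdot X\uplus m\cdot\one1$, lower the $m$ added answers to $1/r$, use $\Box-$, and rescale by $r$.

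By \textsc{numbers}, each $\rho(\one x)$ is finite. So $\rho$ is finite everywhere, by (R1).

\medskip\noindent\emph{Step 2: an additive representation.}
Since $\beta$ is not skeptical, some multiset is heavy. By (R1), so is some $\one c$. Choose $W_0=n\cdot\one c$ with $\rho(W_0)>1$. For every $x$ there is a heavy $W$ such that $\one x\uplus W$ is heavy: take $W_0$ if $x\leq1$, by (R2) and (R3), and $xW_0$ if $x>1$, by (R2) and (R4). Taking unions, for every $X$ there is a heavy $W$ such that $X\uplus W$ is heavy. For such a $W$, put
\[\Phi(X)=\rho(X\uplus W)-\rho(W).\]
If $W'$ is another choice, (R1) gives
\[\rho(X\uplus W)+\rho(W')=\rho(X\uplus W\uplus W')=\rho(X\uplus W')+\rho(W),\]
so $\Phi$ is well defined. If $W$ serves for $X$ and $W'$ for $Y$, then $W\uplus W'$ serves for $X\uplus Y$, and (R1) gives $\Phi(X\uplus Y)=\Phi(X)+\Phi(Y)$. So $\Phi(X)=\sum_{x\in X}\phi(x)$, where $\phi(x)=\Phi(\one x)$. By (R2), $\phi(1)=-1$.

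By (R1), $\Phi(X)=\rho(X)$ if $X$ is heavy, and $\Phi(X)\leq0$ otherwise. So $1$ is dead in $X\uplus\one1$ if $\Phi(X\uplus\one1)>0$, and live if $\Phi(X\uplus\one1)<0$. After rescaling, this says that $q$ is dead if $F_X(q)>0$ and live if $F_X(q)<0$. It remains to show that $\phi$ is a score. By (R4),
\begin{equation}\label{up}
\text{if }\Phi(X)>0\text{ and }r\geq1,\text{ then }\Phi(rX)\geq\Phi(X).
\end{equation}

\noindent\emph{Step 3: the exponent.}
Let $D^+$ and $D^-$ be the sets on which $\phi$ is positive and negative, and let $r>1$. By \eqref{up}, $D^+$ is a final segment of $(0,\infty)$ on which $\phi$ is non-decreasing. It contains $c$. If $\phi(y)=0$, then \eqref{up} applied to $\one c\uplus n\cdot\one y$ for all $n$ gives $\phi(ry)\geq0$. So $D^-$ is an initial segment, and it contains $(0,1]$.

Let $x\in D^+$ and $y\in D^-$. Apply \eqref{up} to $m\cdot\one x\uplus n\cdot\one y$, and let $m/n$ decrease to $-\phi(y)/\phi(x)$. In the limit, $-\phi(y)\phi(rx)/\phi(x)+\phi(ry)\geq0$. That is,
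\begin{equation}\label{ratio}
\frac{\phi(ry)}{\phi(y)}\leq\frac{\phi(rx)}{\phi(x)}.
\end{equation}

For $u<v$, both in $D^+$ or both in $D^-$, define $\sigma(u,v)$ by $\phi(v)/\phi(u)=(v/u)^{\sigma(u,v)}$. We claim that $\sigma(y,y')\leq\sigma(x,x')$ whenever $y<y'$ are in $D^-$ and $x<x'$ are in $D^+$. Put $r=(y'/y)^{1/m}$. One of the $m$ steps $yr^i\mapsto yr^{i+1}$ from $y$ to $y'$ multiplies $\phi$ by at least $r^{\sigma(y,y')}$. By \eqref{ratio}, so does every step $z\mapsto rz$ with $z\in D^+$. Let $n$ be the largest integer with $xr^n\leq x'$. Then
\[\phi(x')/\phi(x)\geq\phi(xr^n)/\phi(x)\geq(r^n)^{\sigma(y,y')}.\]
As $m\to\infty$ we have $r^n\to x'/x$, which proves the claim.

Let $\alpha$ be the infimum of $\sigma(x,x')$ over $x<x'$ in $D^+$. Then $0\leq\alpha<\infty$, and $\phi(x)/x^\alpha$ is non-decreasing on $D^+$. By the claim, $|\phi(y)|/y^\alpha$ is non-increasing on $D^-$. Since $\phi$ vanishes between $D^-$ and $D^+$, the function $\phi(x)/x^\alpha$ is non-decreasing everywhere.

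\medskip\noindent\emph{Step 4: $\phi$ is non-increasing on $(0,1]$.}
Let $x'<x\leq1$. Given $n$, let $k$ be least such that $X=k\cdot\one c\uplus n\cdot\one x\uplus\one1$ has $\Phi(X)>0$. Then $k\geq1$, so $\Phi(X)\leq\phi(c)$. The weight $1$ is dead in $X$. So is the weight $x$, since $\Phi(x^{-1}X)>0$ by \eqref{up}. Lower the $n$ displayed copies of $x$ to $x'$. By $\Box-$, the weight $1$ is still dead, so
\[0\leq\Phi(X)+n(\phi(x')-\phi(x))\leq\phi(c)+n(\phi(x')-\phi(x)).\]
As $n$ was arbitrary, $\phi(x')\geq\phi(x)$. So $\phi$ is a score.

For uniqueness, suppose that $\beta$ follows a score $\phi'$, with sums $\Phi'$. The definition of $\rho$ gives $\rho=\max(\Phi',0)$. So for $W$ as in Step 2, $\Phi'(X)=\rho(X\uplus W)-\rho(W)=\Phi(X)$.

\medskip\noindent\emph{The converse.}
Let $\phi$ be a score, and write $\phi(x)=x^\alpha\psi(x)$ with $\psi$ non-decreasing. Then $\phi<0$ on $(0,1]$, so the most probable answers are live and we have a rule. It satisfies \textsc{numbers}, because $\phi(x)-m<0$ for large $m$. For a set $A$ of open answers of $X$ and $s>0$, put
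\[G_A(s)=\sum_{q\in A}X(q)^\alpha\,\psi(X(q)/s)=s^\alpha\sum_{q\in A}\phi(X(q)/s),\]
and write $G$ when $A$ contains all the open answers. Each $G_A$ is non-increasing. An answer $q\in A$ is live in the restriction $X|_A$ just in case $G_A(X(q))<0$.

An orthogonal decomposition has the form $X=\sum_ic_i\,X|_{A_i}$, where $c_i>0$ and $\sum_{i:q\in A_i}c_i=1$ for each open $q$. So $G=\sum_ic_iG_{A_i}$. Suppose that we pick a live answer from each summand, and let $s$ be the largest of their weights in $X$. Then every $G_{A_i}(s)$ is negative, so $G(s)<0$, and one of the chosen answers is live in $X$. This proves $\Pi-$. For $\Pi I$, pick dead answers and take the smallest weight.

For $\Box-$, let $s$ be the largest dead weight, so that $\sum_q\phi(X(q)/s)\geq0$. Since $\phi$ is negative and non-increasing on $(0,1]$, lowering or deleting dead weights cannot decrease this sum. So the new profile has $G(s)\geq0$, and all its weights that are at most $s$ are dead.
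\end{proof}

\begin{proposition}
A reflective rule satisfies \textsc{numbers} if it validates $\Pi R$ on all structures, or if it satisfies \textsc{threshold}$(t)$ for some $t>0$. In the second case, everything it has you believe is also believed on the Goodman--Salow rule with threshold $t$.
\end{proposition}

\begin{proof}
Suppose that \textsc{numbers} fails at $x$. Let $X$ have an answer $q$ of weight $x$, and answers $d_1,\dots,d_m$ of weight $1$. Then $q$ is the only live answer, for every $m\geq1$. Its probability $x/(x+m)$ tends to $0$, so \textsc{threshold}$(t)$ fails for all $t>0$.

For $\Pi R$ we adapt Hacking's card example, as presented in \cite{GS23}. Take $m\geq x^2$, and let $X_j$ give $d_j$ weight $1$ and $q$ weight $x/m$, so that $X=\sum_jX_j$. The second answer is dead in $\one x\uplus\one1$. By $\Box-$, it is also dead in $\one x\uplus\one{x^2/m}$. Dividing by $x$ shows that $q$ is dead in each $X_j$. So $\Pi R$ fails.

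Now let a non-skeptical reflective rule satisfy \textsc{threshold}$(t)$, with $t>0$, and let $\Phi$ be as in the proof of Theorem~\ref{scores}. Let $q$ be dead in $X$, scaled so that $X(q)=1$. Then $\Phi(X)\geq0$. For $n\geq2$, let $X_n$ be $n\cdot X$ with one answer of weight $1$ removed. Then $\Phi(X_n)=n\Phi(X)+1>0$, so by \eqref{up} every weight that is at most $1$ is dead in $X_n$. Hence the weights above $1$ have probability at least $t$ in $X_n$. Letting $n\to\infty$ gives $a_X(q)\geq t$. So $q$ is dead on the Goodman--Salow rule. For the skeptical rule there is nothing to prove.
\end{proof}

\begin{proposition}
A rule is reflective and validates \textsc{inclusion} on orthogonal structures if and only if there is a possibly empty final segment $H$ of $(1,\infty)$ such that an open answer $q$ is dead in $X$ just in case $\max X/X(q)\in H$.
\end{proposition}

\begin{proof}
On orthogonal structures, \textsc{inclusion} says that an answer dead in a restriction of $X$ is dead in $X$. Given a reflective rule with this property, let $H$ be the set of $x$ such that $1$ is dead in $\one x\uplus\one1$. By $\Box-$ and rescaling, $H$ is closed upwards. Since $1\notin H$, we have $H\subseteq(1,\infty)$. Let $X$ contain the weight $1$. If $\max X\in H$, then $1$ is dead in $X$ by \textsc{inclusion}. Otherwise $1$ is live in $\one x\uplus\one1$ for every $x\in X$. By $\Pi-$ it is live in the disjoint union of these profiles, and by \textsc{inclusion} it is live in $X$, which is a restriction of that union.

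Conversely, take the rule given by $H$. Lowering dead weights leaves the maximum unchanged, which gives $\Box-$. Restriction cannot raise the maximum, which gives \textsc{inclusion} and hence $\Pi I$. For $\Pi-$, choose a summand in which a most probable answer is open.
\end{proof}

\begin{theorem}
Let $\beta$ be a non-skeptical reflective rule that validates $\Box+$ on orthogonal structures. Then $\beta$ violates \textsc{threshold}$(t)$ for every $t>0$, and it violates $\Pi R$ in some structure.
\end{theorem}

\begin{proof}
Otherwise $\beta$ satisfies \textsc{numbers}, by Proposition~\ref{boldest}. So it follows a score $\phi$, by Theorem~\ref{scores}. As $\beta$ is not skeptical, $\phi(c)>0$ for some $c>1$. Then $\phi(c^2)>0$ and $\phi(1/c)<0$. Fix $n$ with $n\phi(1/c)<-1$. For large $k$, put $m=\lceil k\phi(c)\rceil-1\geq1$ and
\[Y=k\cdot\one c\uplus m\cdot\one1,\qquad X=Y\uplus n\cdot\one{1/c}.\]
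An answer of weight $1$ has $F_Y=k\phi(c)-m\in(0,1]$ and $F_X=F_Y+n\phi(1/c)<0$. So it is live in $X$ and dead in $Y$. An answer of weight $1/c$ has $F_X=k\phi(c^2)+m\phi(c)-n$, which is positive for large $k$. So $Y$ comes from $X$ by deleting dead answers, and $\Box+$ fails in an orthogonal structure.
\end{proof}

\begin{proposition}
For each $t<1$ there is a non-skeptical rule that satisfies \textsc{threshold}$(t)$, validates $\Box+$, $\Box-$ and $\Pi R$ on all structures, and validates $\Pi-$ and $\Diamond R$ on orthogonal structures.
\end{proposition}

\begin{proof}
Choose $\epsilon\in(0,1)$ with $1/(1+\epsilon)\geq t$. Call an open answer \emph{small} if its weight is less than $\epsilon\max X$. If the small answers weigh at most $\epsilon\max X$ in total, let exactly those be dead. Otherwise let no answer be dead. The rule is not skeptical, as $\one1\uplus\one{\epsilon/2}$ shows.

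The live answers always have probability at least $1/(1+\epsilon)>\frac12$. This gives \textsc{threshold}$(t)$. It also gives $\Pi R$, since some summand assigns $\beta(X)$ probability above $\frac12$, and its own live answers must then overlap $\beta(X)$. Lowering dead weights leaves the maximum unchanged, keeps those answers small, and keeps their total within the bound. This gives $\Box+$ and $\Box-$.

In an orthogonal decomposition, $\Pi-$ is trivial if $X$ has no dead answer. Otherwise choose a summand in which a most probable answer of $X$ is open. Its small answers are the small answers of $X$ that remain open, and their total is still within the bound. So its live answers are live in $X$. For $\Diamond R$, suppose that a restriction of $X$ contains an answer live in $X$. Its most probable answers are then live both in it and in $X$.
\end{proof}

\end{document}
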